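\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Min-Plus Tropical Classifiers and Their Near-Optimality\\ under the Constant-Size Multispecies Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

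\begin{document}
\maketitle

\begin{abstract}
Tropical support vector machines (SVMs) classify gene trees with a tropical hyperplane. Tang, Wang and Yoshida asked for a geometric reason why this should work on data from the multispecies coalescent. We study this question for exactly observed gene trees from two equally likely species trees with a common constant population size. The answer depends on the semiring. For every number $N$ of leaves and every pair of species trees, a single \emph{min-plus} hyperplane attains at least $3/10$ of the advantage over guessing of the Bayes classifier on the tropical projective torus. Its error is at most $\sqrt{2R^*}$, where $R^*$ is the Bayes error. If the species trees have depth at most $h$, it attains at least the fraction $1-\frac32\sqrt h$ of the Bayes advantage, uniformly in $N$. For such trees, every \emph{max-plus} hyperplane has advantage $O(\sqrt h)$, and every polynomial classifier of degree $D$ has advantage $O(D^5N^{5/3}h)$. For two independent Yule trees with $N^{-2}\log N\ll h\ll N^{-5/3}$, the accuracy of a min-plus hyperplane tends to $1$, while that of every max-plus SVM and every linear SVM tends to $1/2$. We also give a training algorithm that uses gene trees with known heights and needs $O(N)$ of them for any fixed additive loss.
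\end{abstract}

\section{Introduction}\label{sec:intro}

Different genes sampled from the same species often have different phylogenetic trees. The standard model for this variation is the multispecies coalescent, which assigns to each species tree a probability distribution on gene trees. A basic classification problem is to decide which of two species trees produced a given gene tree.

Tropical SVMs were introduced by G\"artner and Jaggi \cite{GJ} over the min-plus algebra. Tang, Wang and Yoshida \cite{TWY} brought them to phylogenomics. They changed to the max-plus algebra, in which the space of equidistant trees is a tropical linear space. In their simulations, tropical SVMs were more accurate than classical SVMs when the species trees were shallow. They suggested that this should have a geometric explanation, and their second open problem asks how a tropical hyperplane separates points of tree space.

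Later work gave distribution-free generalization bounds and an analysis for Gaussian data \cite{YTMM}, a tropical logistic regression that is optimal for tropical Laplace distributions \cite{AYBG}, and tropical neural networks \cite{YAM}. For gene trees from the coalescent, the evidence in this line of work is experimental. To our knowledge, it was not known whether any tropical hyperplane comes close to the Bayes classifier for such data, or whether one can do better than all Euclidean hyperplanes.

We answer both questions. Throughout, gene trees are observed exactly, the two classes are equally likely, and all populations have the same constant size. We write the accuracy of a classifier as $\frac12(1+\Adv)$ and call $\Adv$ its \emph{advantage}. Let $\Adv^*$ and $R^*$ be the advantage and the error of the Bayes classifier on the tropical projective torus. Our main result, Theorem \ref{thm:main}, is that for any two species trees, with any number $N$ of leaves, one min-plus hyperplane satisfies
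\[
\Adv\ \ge\ \tfrac3{10}\,\Adv^*\qquad\text{and}\qquad \text{error}\ \le\ \sqrt{2R^*}.
\]
Its apex is itself a tree, and it lies on the max-plus line segment between the two species trees. For species trees of depth at most $h$ in coalescent units, we obtain the following comparison, in which $K$ is an absolute constant.
\begin{center}
\begin{tabular}{lll}
\hline
Classifier & Advantage & \\
\hline
the same min-plus hyperplane & at least $(1-\frac32\sqrt h)\,\Adv^*$ & Theorem \ref{thm:main}\\
any max-plus hyperplane & at most $92\sqrt h$ & Theorem \ref{thm:max}\\
sign of any polynomial of degree $D$ & at most $KD^5N^{5/3}h$ & Theorem \ref{thm:poly}\\
\hline
\end{tabular}
\end{center}
The Bayes advantage can be close to $1$ as soon as $h$ is slightly larger than $N^{-2}$. In the simulation model of \cite{TWY} there is therefore a range of depths in which, for large $N$, a min-plus hyperplane is almost always right, while max-plus SVMs, linear SVMs and SVMs with polynomial kernels of bounded degree are asymptotically no better than guessing (Corollary \ref{cor:yule}). Tropical hyperplanes do suit this problem, but over the semiring opposite to the one in which tree space is convex.

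The reason is that genes cannot coalesce more recently than their species diverged. This constraint is a min-plus linear inequality. It is well known, and it underlies the GLASS and maximum tree estimators of the species tree \cite{MR,LYP}. For three taxa, Roch \cite{Roch} showed that these estimators have a better error exponent than methods based on averages. Our contribution is that the constraint carries a fixed fraction of all the information that distinguishes two arbitrary species trees, even when the height of the gene tree is forgotten, and that the other two families of classifiers can miss this information entirely. The proof of the main theorem combines the likelihood of Rannala and Yang \cite{RY}, the Harris--FKG inequality, and a variance bound for lineage counts. The bound for polynomials adapts a rotation argument of Kane \cite{Kane}.

Sections \ref{sec:basics} and \ref{sec:trees} fix notation for tropical geometry and for the coalescent. Section \ref{sec:svm} treats min-plus, max-plus and classical SVMs in turn. Section \ref{sec:alg} gives the training algorithm, and Section \ref{sec:yule} applies the results to Yule species trees. Section \ref{sec:disc} discusses limitations and open problems. The longer proofs are in Appendix \ref{app}.

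\section{Tropical Basics}\label{sec:basics}

Let $N\ge3$ and $d=\binom N2$. Coordinates of $\R^d$ are indexed by the pairs $e=\{i,j\}$ in $[N]=\{1,\dots,N\}$. Inequalities between vectors are coordinatewise. We write $\min u$ and $\max u$ for the smallest and largest coordinates of $u$, and $\ind[\cdot]$ for an indicator.

\begin{definition}[Max-Plus Operations]
For $s,t\in\R^d$ and $c\in\R$, let $s\boxplus t$ be the coordinatewise maximum and let $c\odot t=t+c\one$, where $\one=(1,\dots,1)$. The \emph{tropical projective torus} is $\R^d/\R\one$. In it, the points $s\boxplus(c\odot t)$, $c\in\R$, form the \emph{max-plus line segment} between $s$ and $t$.
\end{definition}

\begin{definition}[Tropical Hyperplane Classifiers]
A \emph{classifier} is a measurable map $\varphi:\R^d\to\{0,1\}$. It is \emph{projective} if it is well defined on $\R^d/\R\one$. The \emph{min-plus hyperplane with apex $r$} is the set of $u$ for which $\min(u-r)$ is attained at least twice. Its complement has one open sector for each coordinate. Assigning the sectors indexed by a set $I$ to the first class gives the \emph{min-plus hyperplane classifier}
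\[
\varphi(u)=\ind\Bigl[\min_{e\in I}(u_e-r_e)<\min_{e\notin I}(u_e-r_e)\Bigr].
\]
\emph{Max-plus hyperplane classifiers} compare two maxima in the same way. Both kinds are projective.
\end{definition}

Given $s,t\in\R^d$ and $c\in\R$, we will use the classifier
\begin{equation}\label{eq:phi}
\varphi_c(u)=\ind\bigl[\min(u-s)>\min(u-t)-c\bigr].
\end{equation}

\begin{proposition}\label{pp:apex}
The classifier $\varphi_c$ is the min-plus hyperplane classifier with apex $r=s\boxplus(c\odot t)$ and $I=\{e: s_e<t_e+c\}$.
\end{proposition}

\begin{proof}
We have $\min(u-r)=\min\{\min(u-s),\ \min(u-t)-c\}$. So $\varphi_c(u)=0$ exactly when $\min(u-s)=\min(u-r)$. Since $s\le r$, this happens exactly when $\min(u-r)$ is attained at some $e$ with $r_e=s_e$, that is, at some $e\notin I$.
\end{proof}

\section{Phylogenetic Trees and the Coalescent}\label{sec:trees}

We record an equidistant tree by the heights of the most recent common ancestors of all pairs of leaves. These are half of the path lengths used in \cite{TWY}. Time runs from the leaves to the root, in coalescent units.

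\begin{definition}[Species Tree]
A vector $s\in\R^d$ is an \emph{ultrametric} if $\max\{s_{ij},s_{ik},s_{jk}\}$ is attained at least twice for all distinct $i,j,k$. A \emph{species tree} is an ultrametric. Its \emph{populations at time $\tau$} are the classes of the equivalence relation in which $i\sim j$ if $i=j$ or $s_{ij}\le\tau$. It has \emph{depth at most $h$} if all its coordinates lie in $[0,h]$.
\end{definition}

Species trees need not be binary, and $s_{ij}=0$ describes two samples from one species. We allow negative coordinates, which only moves the origin of time. If $s$ and $t$ are species trees, then so is $s\boxplus t$. Its populations are the nonempty intersections of a population of $s$ with a population of $t$.

\begin{definition}[Multispecies Coalescent]
Start at time $-\infty$ with the \emph{lineages} $\{1\},\dots,\{N\}$. Any two lineages contained in the same current population of $s$ merge at rate $1$. The \emph{gene tree} is the ultrametric $u$ in which $u_{ij}$ is the first time that $i$ and $j$ belong to the same lineage. Its law is denoted by $P_s$.
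\end{definition}

Under $P_s$, each $u_e-s_e$ is exponential with mean $1$. The law $P_{c\odot s}$ is the translate of $P_s$ by $c\one$. Take counting measure on sequences of mergers times Lebesgue measure on the merger times as the reference measure. Then $P_s$ has the density \cite{RY}
\begin{equation}\label{eq:density}
f_s(u)=\ind[u\ge s]\,e^{-\Lambda_s(u)},
\end{equation}
where $\Lambda_s(u)$ is the integral over time of the number of pairs of lineages of $u$ that lie in a common population of $s$.

\begin{definition}[Advantage and Bayes Error]
For species trees $s$ and $t$, the \emph{advantage} and the \emph{error} of a classifier are
\[
\Adv(\varphi)=P_s(\varphi=1)-P_t(\varphi=1),\qquad R(\varphi)=\tfrac12\bigl(1-\Adv(\varphi)\bigr).
\]
Its \emph{accuracy} is $1-R(\varphi)$. The \emph{Bayes advantage} $\Adv^*$ is the supremum of $\Adv(\varphi)$ over all projective classifiers, and the \emph{Bayes error} is $R^*=\frac12(1-\Adv^*)$.
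\end{definition}

The supremum over all classifiers, projective or not, is the total variation distance $\TV(P_s,P_t)$. Remark \ref{rmk:heights} treats this second benchmark.

\section{Tropical SVMs under the Coalescent}\label{sec:svm}

\subsection{Min-Plus Hyperplanes}

\begin{theorem}\label{thm:main}
For any two species trees $s$ and $t$ on $[N]$, there is $c\in\R$ such that the min-plus hyperplane classifier $\varphi_c$, whose apex is $s\boxplus(c\odot t)$, has all of the following properties.
\begin{itemize}
\item[(i)] $\Adv(\varphi_c)\ge\frac3{10}\Adv^*$.
\item[(ii)] $R(\varphi_c)\le\sqrt{2R^*}$.
\item[(iii)] If $s$ and $t$ have depth at most $h$, then $\Adv(\varphi_c)\ge\bigl(1-\frac32\sqrt h\bigr)\Adv^*$.
\end{itemize}
\end{theorem}

Proposition \ref{pp:apex} describes how this hyperplane divides tree space. Find the pairs of leaves that coalesce soonest after their populations join in the apex tree. The gene tree is assigned to $s$ exactly when all these pairs join earlier in $s$ than in $c\odot t$.

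To prove the theorem, we compare both laws with the coalescent in the apex tree. First let $c=0$, so that $r=s\boxplus t$. Draw $u$ from $P_r$. For a population $x$ of $r$ at time $\tau$, let $k_x(\tau)$ be the number of lineages in $x$. Put
\begin{equation}\label{eq:A}
A=\int_{\R}\ \sum_{\{x,y\}}k_x(\tau)k_y(\tau)\,d\tau,
\end{equation}
where the sum runs over pairs of distinct populations of $r$ at time $\tau$ that lie in one population of $s$. Define $B$ in the same way with $t$ in place of $s$, and put
\[
X=1-e^{-A},\qquad Y=1-e^{-B}.
\]
Expectations in this subsection are taken under $P_r$.

\begin{lemma}\label{lm:lik}
We have
\begin{itemize}
\item[(a)] $P_s(u\not\ge t)=\E X$ and $P_t(u\not\ge s)=\E Y$;
\item[(b)] $\TV(P_s,P_t)=\E\max\{X,Y\}$;
\item[(c)] $\Adv(\varphi_0)\ge\E\min\{X,Y\}$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\{u\ge r\}$ we have $\Lambda_s=\Lambda_r+A$ and $\Lambda_t=\Lambda_r+B$. By \eqref{eq:density}, $f_s=(1-X)f_r$ and $f_t=(1-Y)f_r$ there. This gives (a). Outside this set $\min\{f_s,f_t\}=0$. Hence $\int\min\{f_s,f_t\}=1-\E\max\{X,Y\}$, which is (b).

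If $u\ge s$ and $u\not\ge t$, then $\min(u-s)\ge0>\min(u-t)$, so $\varphi_0(u)=1$. Likewise $\varphi_0(u)=0$ if $u\ge t$ and $u\not\ge s$. Errors therefore occur only on $\{u\ge r\}$, and
\[
\Adv(\varphi_0)=1-\E[(1-X)(1-\varphi_0)]-\E[(1-Y)\varphi_0]=\E[X(1-\varphi_0)+Y\varphi_0].
\]
This gives (c).
\end{proof}

It remains to show that $X$ and $Y$ are close once the apex is placed correctly. This needs bounds that hold for every shape and size of tree. The first is proved in Appendix \ref{app:var}.

\begin{lemma}\label{lm:var}
Let $r$ be any species tree, and let $x$ be a population of $r$ at time $\tau$. Under $P_r$,
\[
\Var k_x(\tau)\le\min\Bigl\{\frac14,\ \frac{(\tau-\min r)_+}2\Bigr\}\bigl(\E k_x(\tau)\bigr)^2.
\]
\end{lemma}

\begin{lemma}\label{lm:mom}
Let $\kappa=\min\{\frac14,\frac12(\max r-\min r)\}$ and $\eta=\sqrt{9\kappa/8}$. Then
\[
\Cov(X,Y)\ge0,\qquad \Var X\le2\eta^2(\E X)^2,\qquad \Var Y\le2\eta^2(\E Y)^2.
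\]
\end{lemma}

\begin{proof}
Only times $\tau<\max r$ contribute to \eqref{eq:A}. We construct the counts up to that time as follows. For each population $x$ and each $j=2,\dots,|x|$, take an independent Poisson process of rate $j-1$ on the lifetime of $x$. At each of its points, replace the count $k$ by $k-\ind[k\ge j]$. When populations join, add their counts. In state $k$ the total rate of decrease is $\sum_{j=2}^k(j-1)=\binom k2$, as required.

Each map $k\mapsto k-\ind[k\ge j]$ is nondecreasing and is bounded above by the identity. Adding a Poisson point therefore cannot increase any count. So $X$ and $Y$ are bounded decreasing functions of a Poisson process. By the Harris--FKG inequality \cite[Theorem 20.4]{LP}, two such functions have nonnegative covariance.

The counts in distinct populations at the same time are independent. By Lemma \ref{lm:var},
\[
\|k_xk_y\|_2=\|k_x\|_2\,\|k_y\|_2\le(1+\kappa)\,\E k_x\,\E k_y=(1+\kappa)\,\E[k_xk_y].
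\]
Minkowski's inequality applied to \eqref{eq:A} gives $\|A\|_2\le(1+\kappa)\E A$.

We transfer this bound to $X$. We may assume $\E A>0$. Put $\theta=\E X/\E A\in(0,1)$, and let $a_0>0$ solve $1-e^{-a_0}=\theta a_0$. Then $X-\theta A$ is nonnegative when $A\le a_0$ and nonpositive when $A\ge a_0$. The quantity $X+\theta A-2\theta a_0$ has the opposite signs. Since $\E(X-\theta A)=0$,
\[
\E X^2-\theta^2\E A^2=\E\bigl[(X-\theta A)(X+\theta A-2\theta a_0)\bigr]\le0.
\]
Thus $\|X\|_2\le(1+\kappa)\E X$, and $\Var X\le(2\kappa+\kappa^2)(\E X)^2\le\frac94\kappa(\E X)^2$. The same argument applies to $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let
\[
\alpha(c)=P_s\bigl(\min(u-t)\ge c\bigr),\qquad \beta(c)=P_t\bigl(\min(u-s)\ge-c\bigr).
\]
Both functions are continuous, because no coordinate of $u$ has an atom. We have $\alpha=1$ at $c=\min(s-t)$ and $\beta=1$ at $c=\max(s-t)$. So we can choose $c$ with $\alpha(c)=\beta(c)$.

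Replace $t$ by $c\odot t$. This does not change the advantage of any projective classifier, and it turns $\varphi_c$ into $\varphi_0$. By Lemma \ref{lm:lik}(a), the variables $X$ and $Y$ now have a common mean $a=1-\alpha(c)$. By Lemma \ref{lm:mom},
\[
\E|X-Y|\le\sqrt{\Var X+\Var Y}\le2\eta a.
\]
Parts (b) and (c) of Lemma \ref{lm:lik} give
\[
\Adv(\varphi_0)\ge a-\tfrac12\E|X-Y|\ge(1-\eta)a,\qquad
\Adv^*\le a+\tfrac12\E|X-Y|\le(1+\eta)a.
\]
Since $\eta\le\sqrt{9/32}<7/13$, we have $(1-\eta)/(1+\eta)>3/10$. This proves (i).

If the original trees have depth at most $h$, then all coordinates of $r$ lie in $[c_+,c_++h]$. Hence $\eta\le\frac34\sqrt h$, and (iii) follows from $(1-\eta)/(1+\eta)\ge1-2\eta$.

Finally, $\Cov(X,Y)\ge0$ gives
\[
2R^*\ge\E\min\{1-X,1-Y\}\ge\E[(1-X)(1-Y)]\ge(1-a)^2,
\]
while $2R(\varphi_0)\le\E\max\{1-X,1-Y\}\le2(1-a)$. This proves (ii).
\end{proof}

\begin{remark}\label{rmk:heights}
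Suppose classifiers may use the height of the gene tree. Append a coordinate $0$ to $u$. Then $\ind[u\not\ge t]$ and $\ind[u\ge s]$ each test membership in one closed sector of a min-plus hyperplane in $\R^{d+1}/\R\one$. With $r=s\boxplus t$, their advantages are $\E X$ and $\E Y$. Let $a$ be the larger of the two. Lemma \ref{lm:mom} gives $\E|X-Y|\le|\E X-\E Y|+2\eta a$. As above,
\[
\TV(P_s,P_t)\le(1+\eta)a\qquad\text{and}\qquad 1-\TV(P_s,P_t)\ge(1-a)^2.
\]
So the better of these two classifiers satisfies (i)--(iii) relative to the best of \emph{all} classifiers.
\end{remark}

For very shallow trees, both a good apex and the Bayes advantage are explicit.

\begin{corollary}\label{cor:explicit}
Let $s$ and $t$ have depth at most $h$. Let $\bar c$ be the average coordinate of $s-t$, and let $\ell=\frac12\sum_e|s_e-t_e-\bar c|$. Then
\[
(1-2Nh)(1-e^{-\ell})\le\Adv(\varphi_{\bar c})\le\Adv^*\le1-e^{-\ell}.
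\]
\end{corollary}

\begin{proof}
Replace $t$ by $\bar c\odot t$. Then $\sum_e(r_e-s_e)=\sum_e(r_e-t_e)=\ell$, and $\max r-\min r\le h$. Replacing every $k_x$ by $|x|$ in \eqref{eq:A} gives exactly $\ell$, and the same holds for $B$. So $A,B\le\ell$, and the upper bound follows from Lemma \ref{lm:lik}(b).

Lemma \ref{lm:lik}(c) shows that the advantage is nonnegative, so for the lower bound we may assume $Nh<\frac12$ and $\ell>0$. Before time $\max r$ we have $\E k_x\ge|x|-\binom{|x|}2h\ge(1-Nh/2)|x|$. By independence, $\E A\ge(1-Nh)\ell$. Concavity gives $X\ge(1-e^{-\ell})A/\ell$, so $\E X\ge(1-Nh)(1-e^{-\ell})$. The same holds for $Y$. Now use $\min\{X,Y\}\ge X+Y-(1-e^{-\ell})$ in Lemma \ref{lm:lik}(c).
\end{proof}

\begin{remark}
The classifier $\varphi_{\bar c}$ assigns $u$ to the tree $v\in\{s,t\}$ for which $\sum_e(u_e-v_e)-d\min(u-v)$ is smaller. This quantity is the asymmetric tropical distance studied by Com\u aneci and Joswig \cite{CJ}.
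\end{remark}

\subsection{Max-Plus Hyperplanes}

\begin{definition}[Max-Plus Form]
A \emph{max-plus form} is a function $F(u)=\max_e(\omega_e+u_e)$, where the weights $\omega_e\in\R\cup\{-\infty\}$ are not all $-\infty$.
\end{definition}

A max-plus hyperplane classifier is a function of two such forms. Algorithms 1--4 of \cite{TWY} test which of at most four given coordinates attain the maximum, so their classifiers are functions of at most five forms. The next theorem is proved in Appendix \ref{app:max}.

\begin{theorem}\label{thm:max}
Let $s$ and $t$ have depth at most $h$. If a classifier $\varphi$ is a function of the values of $q$ max-plus forms, then $\Adv(\varphi)\le23q^2\sqrt h$, for every $N$.
\end{theorem}

The largest coordinate of a gene tree is shared by all pairs that its root separates. A max-plus form is therefore usually determined by a few leaves, however many there are. It does not see the rare early mergers that distinguish $s$ from $t$.

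\subsection{Classical SVMs}

A \emph{polynomial classifier of degree $D\ge1$} has the form $\ind[g(u)>0]$, where $g$ is a real polynomial of degree at most $D$. It need not be projective. Linear SVMs have $D=1$, and polynomial kernels give larger $D$. We state our bound so that it also covers deep trees that differ inside shallow clades. It is proved in Appendix \ref{app:poly}.

\begin{theorem}\label{thm:poly}
There is an absolute constant $K$ with the following property. Let $G_1,\dots,G_m$ be disjoint sets of $b\ge2$ leaves each. Let $s$ and $t$ be species trees such that
\begin{itemize}
\item[(a)] $s_e,t_e\in[0,h]$ whenever $e$ is contained in some $G_i$;
\item[(b)] $s_e=t_e$ for all other pairs, and $s_e\ge1$ whenever $e$ has exactly one leaf in some $G_i$.
\end{itemize}
Then every polynomial classifier $\varphi$ of degree $D$ satisfies $\Adv(\varphi)\le KD^5(mb)^{2/3}bh$.

In particular, taking $m=1$ and $b=N$, we have $\Adv(\varphi)\le KD^5N^{5/3}h$ for any two species trees of depth at most $h$.
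\end{theorem}

\begin{example}\label{ex:cherries}
A \emph{cherry} is a clade with two leaves. Take a species tree of any depth with $2p$ cherries, each of which joins the rest of the tree at height at least $1$. Let $h<1$. In $s$, give the first $p$ cherries height $0$ and the others height $h$. In $t$, exchange these heights. Then $A=B=ph$. By Lemma \ref{lm:lik}, $\varphi_0$ is exactly Bayes optimal, with advantage $1-e^{-ph}$. For $h=p^{-5/6}$ this tends to $1$ as $p\to\infty$. By Theorem \ref{thm:poly} with $b=2$, the advantage of every polynomial classifier of degree $o(p^{1/30})$ tends to $0$.
\end{example}

\section{Algorithm}\label{sec:alg}

In practice $s$ and $t$ are unknown. The input of our algorithm is a training set of $2n$ independent gene trees from each of $P_s$ and $P_t$, given with their heights. It estimates the apex directly and does not maximize a margin. There are two steps.

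\medskip
\noindent\textbf{Step 1.} Take the coordinatewise minimum of the first $n$ trees from $P_s$, and let $\hat s$ be the largest ultrametric below it. This is the single-linkage tree, that is, the GLASS estimator \cite{MR,LYP}. Define $\hat t$ in the same way.

\smallskip
\noindent\textbf{Step 2.} Consider the classifiers \eqref{eq:phi} built from $\hat s$ and $\hat t$. Return one, $\hat\varphi$, whose threshold $c$ gives the fewest errors on the remaining $2n$ trees.
\medskip

The output is a min-plus hyperplane classifier. Step 1 needs two minimum spanning trees and Step 2 needs one sort. The total cost is $O(nN^2+n\log n)$ arithmetic operations.

\begin{theorem}\label{thm:alg}
Put $\rho(z)=\max\{\frac3{10},1-\frac32\sqrt z\}$. If $s$ and $t$ have depth at most $h$, then
\[
\E\,\Adv(\hat\varphi)\ \ge\ \rho\Bigl(h+\frac{1+\log(2N)}n\Bigr)\Adv^*-\frac{4N}n-\frac4{\sqrt n},
\]
where the expectation is over the training set.
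\end{theorem}

\begin{proof}
Since $s$ is an ultrametric below all trees drawn from $P_s$, we have $\hat s\ge s$. Apply Lemma \ref{lm:lik} to the pair $s,\hat s$, for which $Y=0$. It gives $\TV(P_s,P_{\hat s})=P_s(u\not\ge\hat s)$.

Consider $n+1$ independent trees from $P_s$, and view their coordinatewise minimum as edge weights on the complete graph on $[N]$. The single-linkage value of a pair is the largest weight on the path joining it in a minimum spanning tree \cite{GR}. Fix such a spanning tree, and for each of its $N-1$ edges mark one gene tree that attains the minimum. Deleting an unmarked gene tree preserves the weights on the spanning tree and lowers no other weight. So it does not change the estimator, which lies below the deleted tree. By exchangeability, $\E P_s(u\not\ge\hat s)\le(N-1)/(n+1)$. Hence $\delta=\TV(P_s,P_{\hat s})+\TV(P_t,P_{\hat t})$ has mean at most $2N/n$.

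Let $\hat h$ be the largest coordinate of $\hat s$ and $\hat t$. The largest coordinate of an ultrametric is attained at a pair $\{1,j\}$. So $n(\hat h-h)$ is at most the maximum of $2(N-1)$ exponential variables of mean $1$. A union bound gives $\E\hat h\le h+(1+\log(2N))/n$.

Passing from $(s,t)$ to $(\hat s,\hat t)$ changes the advantage of every classifier by at most $\delta$. By Theorem \ref{thm:main} for $(\hat s,\hat t)$, one of the candidates in Step 2 has true advantage at least $\rho(\hat h)\Adv^*-2\delta$.

Given Step 1, the candidates are the thresholds of one real statistic. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} says that the uniform error of an empirical distribution function exceeds $z$ with probability at most $2e^{-2nz^2}$. The mean of this error is thus at most $n^{-1/2}$. So Step 2 loses at most $4n^{-1/2}$ in expectation. Since $\rho$ is convex and nonincreasing, Jensen's inequality finishes the proof.
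\end{proof}

\begin{remark}
Order $N$ training trees are necessary in general. Attach $m=N/2$ cherries to a root of height $1$. Choose $\sigma\in\{0,1\}^m$ uniformly, and give cherry $i$ height $h\sigma_i$ in $s$ and $h(1-\sigma_i)$ in $t$, where $h=1/m$. Lemma \ref{lm:lik} shows that $\Adv^*\to1-e^{-1/2}$ in probability as $m\to\infty$. Call a cherry \emph{seen} if it coalesces before time $h$ in some training tree. This has probability at most $2nh$. Given the training set, the unseen $\sigma_i$ are independent fair coins. So the conditional laws of a new tree from the two classes differ in total variation by at most $h$ times the number of seen cherries. Every learning algorithm therefore has expected advantage at most $2nmh^2=4n/N$.
\end{remark}

\section{Application to Yule Species Trees}\label{sec:yule}

The simulations of \cite{TWY} use two independent Yule trees, and their parameter $C$ is the depth of these trees in coalescent units. We analyze this model as $N$ grows. To generate a tree, run a pure birth process of rate $1$ from two lineages, and stop it just before there are $N+1$. Label the leaves uniformly at random, and rescale so that the root has height $C$.

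\begin{corollary}\label{cor:yule}
Let $s$ and $t$ be independent Yule trees with $N$ leaves and height $C=C_N$. Assume that $N^2C/\log N\to\infty$ and $N^{5/3}C\to0$. Then the following hold in probability as $N\to\infty$.
\begin{itemize}
\item[(i)] The accuracy of $\varphi_{\bar c}$ tends to $1$. So does that of $\hat\varphi$, if $n/N\to\infty$.
\item[(ii)] The best accuracy of a function of at most five max-plus forms tends to $\frac12$.
\item[(iii)] The best accuracy of a polynomial classifier of degree $D=D_N$ tends to $\frac12$, provided that $D^5N^{5/3}C\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (ii) and (iii) follow from Theorems \ref{thm:max} and \ref{thm:poly}. For (i), note that $NC\to0$. By Corollary \ref{cor:explicit} and Theorem \ref{thm:alg}, it suffices to show that $\ell\to\infty$ in probability.

The number of leaves on one side of the root of a Yule tree is uniform on $\{1,\dots,N-1\}$, and the two labelings are independent. So for each $\epsilon>0$ there is $\gamma>0$ such that, for large $N$ and with probability at least $1-\epsilon$, each side of the root of $s$ shares at least $\gamma N$ leaves with each side of the root of $t$.

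Let $W$ be the first waiting time and $\Theta$ the total duration of the birth process of $t$. On the event above, at least $\gamma^2N^2$ pairs are separated by the root of $s$ and not by the root of $t$. They satisfy $s_e-t_e\ge CW/\Theta$. At least $\gamma^2N^2$ other pairs are separated by the root of $t$, and they satisfy $s_e-t_e\le0$. Hence $2\ell\ge\gamma^2N^2CW/\Theta$. Since $W$ is exponential with rate $2$ and $\E\Theta\le\log N$, this tends to infinity in probability.
\end{proof}

For instance, when $C=N^{-11/6}$, all polynomial classifiers of degree $o(N^{1/30})$ fail. The negative statements hold for every choice of parameters, so more training data does not help.

\section{Discussion}\label{sec:disc}

Both tropical semirings play a part in classifying gene trees. Tree space is max-plus convex, and for this reason the apex $s\boxplus(c\odot t)$ is a species tree with a coalescent of its own. The supports of the coalescent laws are cut out by min-plus inequalities, and for this reason the separating hyperplane should be min-plus. In software, the change amounts to applying a max-plus classifier to $-u$ in place of $u$.

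Our results have limits. Theorem \ref{thm:main} holds for every $N$ and every depth. Theorems \ref{thm:max} and \ref{thm:poly}, however, are informative only for small $h$, and they say nothing about the values $N=5$ and $C\ge0.2$ simulated in \cite{TWY}. Theorem \ref{thm:poly} does not cover Gaussian kernels. Theorem \ref{thm:max} does not cover methods that use both maxima and minima, such as those built on the tropical metric. We have also assumed exact gene trees, and statistics based on minima are known to be sensitive to estimation error \cite{Roch}. We close with three questions.

\begin{problem}
What is the best constant in Theorem \ref{thm:main}(i)? What is the best exponent of $N$ in Theorem \ref{thm:poly} for linear classifiers?
\end{problem}

\begin{problem}
Does a min-plus soft margin SVM, trained with a hinge loss, attain a constant fraction of the Bayes advantage for all pairs of species trees?
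\end{problem}

\begin{problem}
How much of Theorem \ref{thm:main} remains true when population sizes vary between branches, or when gene trees are estimated from sequences?
\end{problem}

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Lemma \ref{lm:var}}\label{app:var}

Write $k=k_x(\tau)$, $\mu=\E k$ and $V=\Var k$. Since $\mu-1\le\mu^2/4$, it suffices to prove
\begin{equation}\label{eq:two}
V\le\mu-1\qquad\text{and}\qquad V\le\tfrac12(\tau-\min r)_+\,\mu^2.
\end{equation}
The first inequality is related to the preservation of real-rootedness by this death process \cite{LV}. We prove both directly, by following the populations through time.

Both inequalities hold for a population with one leaf. When populations join, their counts are independent, so means and variances add. This preserves both inequalities.

It remains to consider the lifetime of a population with at least two leaves. There $\tau\ge\min r$, the number $\nu=\mu-1$ is positive, and $k$ decreases by one at rate $k(k-1)/2$. Put $S=\E[k(k-1)]=V+\mu\nu$. The forward equation gives
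\[
\mu'=-S/2,\qquad V'=S/2-\Cov\bigl(k,k(k-1)\bigr).
\]
Since $V=\E[(k-\mu)(k-1)]$ and $k\ge1$, the Cauchy--Schwarz inequality gives $V^2\le\nu\,\E[(k-\mu)^2(k-1)]$. Therefore
\[
\Cov\bigl(k,k(k-1)\bigr)=\E\bigl[(k-\mu)^2(k+\mu-1)\bigr]\ge\mu V+V^2/\nu.
\]
It follows that
\[
(V-\nu)'\le S-\mu V-V^2/\nu=-(V-\nu)(\mu+V/\nu).
\]
Multiplying by an integrating factor shows that $V-\nu\le0$ is preserved. It also follows that
\[
\mu^2\Bigl(\frac V{\mu^2}\Bigr)'=V'+\frac{VS}\mu\le\frac{\mu\nu}2-\frac V2-\frac{V^2}{\mu\nu}\le\frac{\mu^2}2.
\]
So the second inequality in \eqref{eq:two} is preserved too. \qed

\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}

We use two facts about Kingman's coalescent on infinitely many leaves, started at time $0$ \cite{Kingman}. First, its restriction to any finite set of leaves is the coalescent in a single population. Second, color each leaf according to which of the last two lineages contains it. Then there is a uniform variable $U$ on $[0,1]$ given which the colors are independent, with probabilities $U$ and $1-U$.

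Let $w$ be the vector of coalescence times of the leaves in $[N]$. If a pair $e$ has two colors, then $w_e=\max w$.

\smallskip
\noindent\textbf{Step 1: few leaves are relevant.}
Let $F$ be one of the $q$ forms. List its pairs of finite weight in a fixed order of nonincreasing weight. Call a pair \emph{relevant} if no earlier pair has two colors. Let $J_F$ be the number of leaves covered by the relevant pairs.

Suppose that $J_F>y\ge4$. The relevant pairs other than the last are monochromatic, and they cover more than $y-2\ge y/2$ leaves. So all pairs are monochromatic in the shortest initial segment of the list that covers at least $y/2$ leaves. This segment is a fixed graph whose components have sizes $c_i\ge2$. Given $U$, the probability that every component is monochromatic is
\[
\prod_i\bigl(U^{c_i}+(1-U)^{c_i}\bigr)\le\bigl(U^2+(1-U)^2\bigr)^{y/4}\le e^{-yU(1-U)/2}.
\]
The mean of the right side is at most $2\int_0^{1/2}e^{-yz/4}\,dz\le8/y$. Let $J$ be the largest $J_F$ among the $q$ forms. Then
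\begin{equation}\label{eq:J}
\PP(J>y)\le8q/y\qquad\text{for all }y>0,
\end{equation}
the case $y<4$ being trivial.

For each form, order the leaves by first appearance in its list. Interleave these $q$ orders, skip repetitions, and append any remaining leaves. In the resulting fixed order on $[N]$, the first $qJ$ leaves include all leaves of relevant pairs. (If $qJ>N$, we mean all leaves.)

\smallskip
\noindent\textbf{Step 2: a coupling.}
Independently of the infinite coalescent, run the coalescent in $s$ up to time $h$. Name each lineage at time $h$ by its first leaf in the fixed order. After time $h$ there is one population. So we obtain $u\sim P_s$ by letting the lineages named $i$ and $j$ coalesce at time $h+w_{ij}$. All coordinates of $u$ are at most $h+\max w$.

Suppose that the first $qJ$ leaves lie in distinct lineages at time $h$. Then each of them names its own lineage, so $u_e=h+w_e$ for all relevant pairs. Any other pair in a list comes after a relevant pair with two colors, whose weight and coordinate are at least as large, both in $u$ and in $w$. Hence $F(u)=h+F(w)$ for all $q$ forms.

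A given pair of leaves coalesces by time $h$ with probability at most $h$. By \eqref{eq:J}, the supposition therefore fails with probability at most
\[
\E\min\Bigl\{1,\frac{q^2J^2h}2\Bigr\}=\int_0^1\PP\Bigl(J>\frac1q\sqrt{\frac{2z}h}\Bigr)dz\le8\sqrt2\,q^2\sqrt h.
\]
The same holds for $t$, with the same values $h+F(w)$. Thus $\Adv(\varphi)\le16\sqrt2\,q^2\sqrt h\le23q^2\sqrt h$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

We delay the early mergers slightly. This hides them among ordinary mergers, and it rarely changes the sign of a polynomial of low degree. The second claim rests on the following lemma. The first half of its proof adapts the Gaussian argument of \cite{Kane} to the cube.

\begin{lemma}\label{lm:cube}
Let $g$ be a polynomial of degree at most $D$ in $n$ variables, where $D\ge1$. Let $x$ be uniform on $[-1,1]^n$, and let $x_0\in[-1-D^{-2},-1]$. Write $x^{(i)}$ for $x$ with its $i$th coordinate replaced by $x_0$. Then, for an absolute constant $K_0$,
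\[
\sum_{i=1}^n\PP\bigl(\ind[g(x)>0]\ne\ind[g(x^{(i)})>0]\bigr)\le K_0D^5\sqrt n.
\]
\end{lemma}

\begin{proof}
We may assume that $g$ is not the zero polynomial. Put $\gamma_i=\sqrt{1-x_i^2}\,|\partial_ig(x)|/|g(x)|$ and $\Gamma^2=\sum_i\gamma_i^2$.

For each $i$, independently take a uniformly random orthonormal pair of vectors in $\R^3$, and let $x_i$ and $x_i'$ be their third coordinates. Then $x$ is uniform on the cube. The law of $(x,x')$ is invariant under the rotations $(x,x')\mapsto(x\cos\theta+x'\sin\theta,\,-x\sin\theta+x'\cos\theta)$. Given $x$, we have $x_i'=\sqrt{1-x_i^2}\cos\psi_i$ with independent uniform angles $\psi_i$.

Let $T(\theta)=g(x\cos\theta+x'\sin\theta)$ and $Z=T'(0)/T(0)=\sum_ix_i'\,\partial_ig(x)/g(x)$. Given $x$, we have $\E Z^2=\Gamma^2/2$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\PP(|Z|\ge\Gamma/2\mid x)\ge1/12$.

Almost surely $|T(\theta)|=|Q(e^{\mathrm i\theta})|$ for a nonzero complex polynomial $Q$ of degree at most $2D$. So $|T'/T|\le\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1}$, summed over the roots of $Q$. If this exceeds $y/2$, then $e^{\mathrm i\theta}$ is within $4D/y$ of a root. Such angles make up a fraction at most $2D\cdot4D/y$ of the circle. By rotation invariance, $\PP(|Z|>y/2)\le8D^2/y$. Hence $\PP(\Gamma>y)\le96D^2/y$, and for every $\epsilon>0$,
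\begin{equation}\label{eq:grad}
\sum_i\PP(\gamma_i\ge\epsilon)\le\E\min\{n,\Gamma^2/\epsilon^2\}=\int_0^n\PP(\Gamma>\epsilon\sqrt z)\,dz\le\frac{192D^2\sqrt n}\epsilon.
\end{equation}

Now fix $i$ and all coordinates except $x_i$, and let $p$ be the resulting polynomial in $x_i$. Suppose that the two indicators differ for some $x_i\in[-1,1]$. Then $p$ is nonconstant and has a zero in $[x_0,1]$. Let $\mu=\max_{[-1,1]}|p'|$. We apply the classical inequalities of Chebyshev and Markov \cite[Section 5.1]{BE} to $p'$, writing $T_D$ for the Chebyshev polynomial. They give
\[
|p'|\le\mu T_D(1+D^{-2})\le\mu\cosh\sqrt2<3\mu\ \text{ on }[x_0,-1],\qquad |p''|\le D^2\mu\ \text{ on }[-1,1].
\]
So $|p|\le5\mu$ on $[-1,1]$, and $|p'|\ge\mu/2$ on a subinterval of length $1/(2D^2)$. On the middle half of this subinterval, $1-x_i^2\ge1/(8D^2)$, and hence $\gamma_i\ge1/(30D)$. This middle half has probability $1/(8D^2)$. The $i$th term in the lemma is therefore at most $8D^2\,\PP(\gamma_i\ge1/(30D))$. Summing and using \eqref{eq:grad} finishes the proof.
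\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $\mathcal E$ be the set of pairs contained in some $G_i$, and put
\[
M=mb,\qquad H=\frac1{bM^{1/3}},\qquad \lambda=|\mathcal E|h\le\frac{Mbh}2,\qquad L=|\mathcal E|H\ge\frac{M^{2/3}}4.
\]
We may assume $h\le H/(2D^2)$, since otherwise the claimed bound exceeds $1$ when $K\ge2$. In particular $h+H\le\frac32H<1$.

We construct $P_s$ as follows. For each pair $e$, take an independent Poisson process of rate $1$ on $[s_e,\infty)$. Name each lineage by its smallest leaf. At a point $(\{i,j\},\tau)$, merge the lineages named $i$ and $j$ if both exist. We regard $\varphi=\ind[g>0]$ as a function of the point configuration $\Xi$.

Call a point $(e,\tau)$ with $e\in\mathcal E$ \emph{low} if $\tau<h$, and \emph{middle} if $h\le\tau\le h+H$. Let $\Xi^\circ$ be $\Xi$ without its low points. By (a) and (b), its law is the same for $s$ and for $t$. It is therefore enough to bound $|\E\varphi(\Xi)-\E\varphi(\Xi^\circ)|$.

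To \emph{raise} a low point means to replace its time by an independent uniform time in $[h,h+H]$. Let $\Xi_\tau$ be the configuration in which all low points of time less than $\tau$ have been raised. Thus $\Xi_0=\Xi$.

\smallskip
\noindent\textbf{Step 1: raised points are hard to detect.}
The configurations $\Xi_h$ and $\Xi^\circ$ are Poisson processes. Their intensities differ only on $\mathcal E\times[h,h+H]$, where they equal $f=1+(h-s_e)/H$ and $1$. The Kullback--Leibler divergence between their laws is
\[
\int(f\log f-f+1)\le\frac12\int(f-1)^2\le\frac{\lambda^2}{2L}.
\]
By Pinsker's inequality, $|\E\varphi(\Xi_h)-\E\varphi(\Xi^\circ)|\le\lambda/\sqrt L$.

\smallskip
\noindent\textbf{Step 2: raising rarely changes the classifier.}
Raise the low points one at a time, in increasing order of time. We count the expected number of steps at which $\varphi$ changes with the Mecke equation \cite[Theorem 4.1]{LP}. Low points have intensity at most $1$ on $\mathcal E\times[0,h]$, so
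\[
\PP\bigl(\varphi(\Xi_0)\ne\varphi(\Xi_h)\bigr)\le\lambda\sup_{0\le\tau\le h}\pi_\tau,\qquad
\pi_\tau=\PP\bigl(\varphi(\Xi_\tau\cup\{(e,\tau)\})\ne\varphi(\Xi_\tau\cup\{(e,U)\})\bigr).
\]
Here $(e,U)$ is uniform on $\mathcal E\times[h,h+H]$ and independent of $\Xi_\tau$.

Fix $\tau$. Among the points on $\mathcal E$ with time at most $h+H$, call one \emph{isolated} if its pair is disjoint from the pairs of all the others. At most $2b$ pairs of $\mathcal E$ meet $e$. So the added point fails to be isolated with probability at most $2b(h+H)\le3M^{-1/3}$.

List the middle points of the original process $\Xi$, together with $(e,U)$, in uniformly random order. Their number $n$ is $1$ plus a Poisson variable of mean $L$. Given $n$, they are independent and uniform on $\mathcal E\times[h,h+H]$. The position of $(e,U)$ in the list is uniform and independent of the list. Condition on $n$, on the pairs in the list, on the times of the listed points that are not isolated, and on all points of $\Xi_\tau$ outside the list. The times $x_1,\dots,x_{n'}$ of the isolated listed points remain independent and uniform, and $n'\le n$.

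By (b), no other point involves a leaf of an isolated pair up to time $h+H$. So the coordinate of the gene tree at the $i$th isolated pair equals $x_i$. Moreover, moving $x_i$ within $[0,h+H]$ changes no other coordinate. Thus $g(u)$ is a polynomial of degree at most $D$ in $x_1,\dots,x_{n'}$.

The increasing affine map from $[h,h+H]$ onto $[-1,1]$ sends $\tau$ into $[-1-D^{-2},-1]$. By Lemma \ref{lm:cube}, the conditional probability that the added point is isolated and that moving it changes $\varphi$ is at most $K_0D^5\sqrt{n'}/n\le K_0D^5n^{-1/2}$. Since $\E[1/n]\le1/L$, we obtain
\[
\pi_\tau\le3M^{-1/3}+K_0D^5L^{-1/2}.
\]

Combining the two steps, for both $s$ and $t$, gives
\[
\Adv(\varphi)\le2\lambda\bigl(L^{-1/2}+3M^{-1/3}+K_0D^5L^{-1/2}\bigr)\le(5+2K_0)\,D^5M^{2/3}bh.\qedhere
\]
\end{proof}

\end{document}
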